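\documentclass[conference,a4paper]{IEEEtran}
    \newtheorem{theorem}{Theorem}
    \newtheorem{lemma}[theorem]{Lemma}

\usepackage[cmex10]{amsmath}
\usepackage{mathtools, amssymb, booktabs}
    \def\ee{\varepsilon}
    \def\EE{{\mathbf E}}
    \DeclareMathOperator\Prob{Prob}
    \DeclareMathOperator\Var{Var}

\usepackage[noadjust]{cite}
\usepackage{hyperref}

\begin{document}

\title{Quickly-Decodable Group Testing with a Shorter Proof:
    Nonadaptive Splitting with a Capped Watch List}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}\boldmath
    We give a short proof of Wang, Gabrys, and Guruswami's theorem that
    a uniformly random set of \(k = n^\theta\) infected persons among
    \(n\) can be identified, with vanishing error probability, from
    \(\ln(2 - 4\varepsilon)^{-2} k \ln n\) noiseless nonadaptive tests
    in \(O(\varepsilon^{-2} k \ln n)\) operations.  Here \(\theta \in
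    (0, 1)\) and a small \(\varepsilon > 0\) are fixed, and a hash lookup
    counts as one operation.  The original proof follows a branching
    process using generating functions, M\"obius transformations, Dwass's
    formula, and Catalan numbers.  We cap the decoder's list at
    \(k/\varepsilon\) entries and apply Chebyshev's inequality to a
    single round.  This keeps the number of tests and the error bound,
    and lowers the complexity to \(O(\varepsilon^{-1} k \ln n)\).  A
    symmetry argument then gives their second theorem, which approaches
    the rate of the DD algorithm for \(\theta < 1/2\).
\end{abstract}

\section{Introduction}

    Group testing (GT) looks for $k$ infected persons in a population of
    $n$ by testing pooled samples; see \cite{AJS19} for a survey.  A
    scheme is judged by how many tests it spends and by how quickly the
    outcomes can be decoded.

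    For nonadaptive GT with $k = n^\theta$, the first cost is well
    understood.  The COMP decoder, which accuses everyone who is in no
    negative test, succeeds with about $\ln(2)^{-2} k \ln n$ tests.  The
    DD decoder \cite{ABJ14} succeeds with about $\ln(2)^{-2} k \ln(n/k)$
    tests when $\theta < 1/2$.  Both rates are from \cite{JAS19}, and the
    optimal rate is found in \cite{CGH21}.  All of these decoders inspect
    every person.

    Price and Scarlett \cite{PrS20} and Cheraghchi and Nakos \cite{ChN20}
    brought both costs down to $O(k \ln n)$ with a splitting scheme,
    called PCNS for short.  Its decoder walks down a binary tree while
    keeping a watch list of suspicious nodes.  Wang, Gabrys, and
    Guruswami \cite{WGG24} showed that PCNS can come arbitrarily close to
    COMP's scalar.  Their proof has two separate tail bounds.  For the
    final size of the list, they iterate a probability-generating function
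    and dominate the iterates by M\"obius transformations.  For the
    running time, they compute the total progeny of a branching process
    from Dwass's formula and the Catalan generating function.  They also
    approach DD's scalar, by invoking the analysis of DD in \cite{JAS19}.

    In this work, one variance computation (Lemma~\ref{lem:cap}) replaces
    both tail bounds.  Suppose that the list has at most $k/\ee$ entries.
    A round doubles it, keeps the at most $k$ true entries, and keeps each
    false entry with probability at most $1/2 - \ee$.  The expected new
    size is at most
    \[
        k + \frac{2k}{\ee} \Bigl( \frac12 - \ee \Bigr)
        = \frac k\ee - k.
    \]
    This is $k$ below the cap, while the standard deviation is only
    $O(\sqrt k / \ee)$.  So the list is unlikely ever to exceed $k/\ee$,
    which controls its final size and the running time at once.
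    Table~\ref{tab:compare} lists the resulting bounds.

\begin{table}
    \centering
    \caption{
        Guarantees for nonadaptive splitting, with
        $c = 1/\ln(2 - 4\ee)$.  The last two rows assume $\theta < 1/2$.
    }                                                \label{tab:compare}
    \def\arraystretch{1.2}
    \begin{tabular}{ccc}
        \toprule
        result & tests & operations \\
        \midrule
        PCNS \cite{PrS20, ChN20}
        & $O(k \ln n)$ & $O(k \ln n)$ \\
        \cite[Theorem~1]{WGG24}
        & $c^2 k \ln n$ & $O(\ee^{-2} k \ln n)$ \\
        Theorem~\ref{thm:COMP}
        & $c^2 k \ln n$ & $O(\ee^{-1} k \ln n)$ \\
        \cite[Theorem~2]{WGG24}
        & $c^2 k \ln \frac{2n}{\ee k}$ & $O(\ee^{-2} k^2 \ln n)$ \\
        Theorem~\ref{thm:DD}
        & $c^2 k \ln \frac{2n}{k}$ & $O(\ee^{-1} k^2 \ln n)$ \\
        \bottomrule
    \end{tabular}
\end{table}

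    The test design is that of \cite{PrS20, ChN20} with the parameters of
    \cite{WGG24}, whose vocabulary we also borrow.  Bounding a list level
    by level through its mean and variance is a known device as well.
    Price and Scarlett use it for their low-storage variant
    \cite[Section~3]{PrS20}, and Ta and Scarlett use it for learning
    graphs \cite[Lemmas 2 and~3]{TaS25}, both with generous constants.
    Our contribution is to show that, with the cap $k/\ee$, it takes a few
    lines, works arbitrarily close to COMP's scalar, and makes the
    branching-process analysis unnecessary.  Its tail bound is polynomial
    in $k$, whereas the two it replaces are exponential.  Nothing is lost
    in the theorem, because the error bound of \cite{WGG24} already
    contains a larger polynomial term.

    Section~\ref{sec:state} gives the model and the theorems, and
    Section~\ref{sec:PCNS} describes the scheme.  The two proofs occupy
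    Sections \ref{sec:COMP} and~\ref{sec:DD}.  They use no outside result
    beyond the inequalities of Markov and Chebyshev.

\section{Problem Statement and Main Results}           \label{sec:state}

    There are $n$ persons, of whom at most $k$ are infected; $k$ is known
    and equals $n^\theta$ rounded to an integer.  A \emph{measurement
    matrix} $G \in \{0, 1\}^{m \times n}$ specifies in advance who joins
    each of $m$ tests.  A test is positive exactly when an infected person
    joins it.  From the outcomes, the decoder declares a set of persons
    infected.  As in \cite{WGG24}, $G$ is described by a table of truly
    random hash values.  Reading a hash value, reading an outcome, and
    updating a list entry or a counter each cost one operation.

    In the theorems, the infected set is a uniformly random $k$-subset.
    (The proofs work for any given distribution on sets of size at most
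    $k$.)  Parts (a)--(c) hold for every infected set, and the big-$O$
    constants are absolute.

    \begin{theorem} [COMP's code rate]                  \label{thm:COMP}
        Let $0 < \theta < 1$ and $0 < \ee < 1/4$ be fixed.  For all large
        $n$, some measurement matrix and decoder
        (a) use at most $\ln(2 - 4\ee)^{-2} \* k \* \ln n$ tests,
        (b) use $O(\ee^{-1} \* k \* \ln n)$ operations,
        (c) never give a false negative, and
        (d) give a false positive with probability at most
            $2 / (\ee k^{2\ee})$.
    \end{theorem}

    This implies \cite[Theorem~1]{WGG24}, which has $\ee^{-2}$ in (b) and
    the extra terms $e^{-k} + 2n^{-k}$ in (d).  The next statement, in
    which the errors go the other way, implies \cite[Theorem~2]{WGG24}.

    \begin{theorem} [DD's code rate]                      \label{thm:DD}
        Let $0 < \theta < 1/2$ and $0 < \ee < 1/4$ be fixed.  For all
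        large $n$, some measurement matrix and decoder
        (a) use at most $\ln(2 - 4\ee)^{-2} \* k \* \ln(2n/k)$ tests,
        (b) use $O(\ee^{-1} \* k^2 \* \ln n)$ operations,
        (c) never give a false positive, and
        (d) give a false negative with probability at most $2k^{-\ee}$.
    \end{theorem}

    In the proofs we fix the infected set and draw the matrix at random.
    Every draw will satisfy (a)--(c), and (d) will hold over the draw.
    Averaging over the infected set then shows that one fixed matrix
    satisfies all four.

\section{PCNS with a Capped Watch List}                 \label{sec:PCNS}

    Put $c \coloneqq 1/\ln(2 - 4\ee) > 1/\ln 2$ and
    \[
        b \coloneqq \lfloor ck \rfloor \geq k, \qquad
        \kappa \coloneqq \lceil \log_2 k \rceil, \qquad
        \nu \coloneqq \lceil \log_2 n \rceil.
    \]
    Tests come in \emph{batches} of $b$.  As $n$ grows, $(1 - 1/b)^k$
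    tends to $e^{-1/c} = 1/(2 - 4\ee) > 1/2 + \ee$.  So for large $n$,
    \begin{equation}
        (1 - 1/b)^k \geq 1/2 + \ee.                    \label{for:clear}
    \end{equation}

    Label the persons $0, \dotsc, n - 1$ using $\nu$ bits each.  A
    \emph{prefix} is any binary string of length at most $\nu$.  It is
    \emph{guilty} if the label of some infected person begins with it, and
    \emph{innocent} otherwise.  At most $k$ prefixes of each length are
    guilty.

\subsection{Phase I: grow, prune, and check the cap}

    There is one batch for each length $\ell = \kappa + 1, \dotsc, \nu$.
    Every prefix of length $\ell$ picks one test of that batch, and all
    persons whose labels begin with the prefix join this test.  The picks
    are the hash values.  Here and in Phase II, they are uniform and
    mutually independent.

    The watch list starts as $\{0, 1\}^\kappa$, whose size is less than
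    $2k \leq k/\ee$.  In round $\ell = \kappa + 1, \dotsc, \nu$, the
    decoder replaces every entry $P$ by $P0$ and $P1$, and then
    \emph{prunes} the entries that picked a negative test.  If more than
    $k/\ee$ entries remain, it gives up.

    If the decoder finishes all rounds, the persons whose labels are on
    the list are the \emph{suspects}.  There are at most $k/\ee$ of them.
    A guilty prefix is never pruned, so every infected person is a
    suspect.

\subsection{Phase II: screen the suspects}

    There are $\kappa$ further batches.  In each, every person picks one
    test and joins it.  The decoder finds the \emph{survivors}, namely the
    suspects whose $\kappa$ tests in this phase are all positive.  Every
    infected person is a survivor.

\subsection{Numbers of tests and operations}            \label{sec:cost}

    The two phases have $\nu$ batches in total.  Since $c > 1/\ln 2$, we
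    have $\nu \leq c \ln n$ for large $n$, so there are $b\nu \leq c^2 k
    \ln n$ tests.  Because of the cap, the decoder spends $O(k/\ee)$
    operations per batch, and $O(\ee^{-1} k \ln n)$ overall.

\section{A Short Proof of Theorem~\ref{thm:COMP}}       \label{sec:COMP}

    The decoder declares the survivors infected.  If it gives up, it
    answers ``everyone'' instead.  Either way there is no false negative.
    A false positive requires one of two events: a healthy person survives
    (wrong answer, WA), or the decoder gives up (time limit exceeded,
    TLE).  As in \cite{WGG24}, both are charged to (d).

\subsection{WA analysis: does a healthy suspect survive?}

    Condition on a Phase I in which the decoder does not give up.  By
    \eqref{for:clear}, each batch of Phase II clears a given healthy
    suspect with probability at least $1/2 + \ee$.  The batches are
    independent, so this suspect survives with probability at most
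    \begin{equation}
        (1/2 - \ee)^\kappa
        \leq 2^{-\kappa} e^{-2\ee\kappa}
        \leq k^{-1-2\ee}.                            \label{for:survive}
    \end{equation}
    There are at most $k/\ee$ suspects, so $\Prob\{\mathrm{WA}\} \leq
    1/(\ee k^{2\ee})$.

\subsection{TLE analysis: does the list exceed the cap?}

    \begin{lemma}                                        \label{lem:cap}
        The probability that the decoder gives up in any given round is
        at most $5/(\ee^2 k)$.
    \end{lemma}

    \begin{IEEEproof}
        Consider round $\ell$.  Condition on the earlier batches and
        suppose that the decoder is still running.  The doubled list is
        then fixed.  It consists of the $j \leq k$ guilty prefixes of
        length $\ell$ and some $N \leq 2k/\ee$ innocent ones.  The
        positive tests of batch $\ell$ are exactly those picked by the
        guilty prefixes.

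        By \eqref{for:clear}, an innocent entry is pruned with probability
        \[ q \coloneqq (1 - 1/b)^j \geq 1/2 + \ee. \]
        Two innocent entries pick the same test with probability $1/b$.
        Given that they pick different tests, both are pruned with
        probability $(1 - 2/b)^j \leq q^2$.  So both are pruned with
        probability at most $q^2 + 1/b$, and their indicators have
        covariance at most $1/b \leq 1/k$.  Hence the number $X$ of
        innocent entries that remain satisfies
        \[
            \EE X = N (1 - q) \leq \frac k\ee - 2k, \qquad
            \Var X \leq N + \frac{N^2}{k} \leq \frac{5k}{\ee^2}.
        \]
        The decoder gives up only if $j + X > k/\ee$, which forces $X -
        \EE X > k$.  By Chebyshev's inequality, this has probability at
        most $(\Var X)/k^2 \leq 5/(\ee^2 k)$.
    \end{IEEEproof}

    It matters that the guilty picks stay random in this proof.
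    Conditioning on their worst case, as in \cite[Lemma~1]{PrS20}, bounds
    the fraction of positive tests only by $k/b$.  For small $\ee$ this is
    near $\ln 2 > 1/2$, too large to offset the doubling.

\subsection{Section wrap up}

    We have seen (c), and Section~\ref{sec:cost} gives (a) and (b).  There
    are at most $\nu$ rounds, so a false positive has probability at most
    \[
        \frac{1}{\ee k^{2\ee}} + \frac{5\nu}{\ee^2 k}
        \leq \frac{2}{\ee k^{2\ee}}.
    \]
    The inequality holds for large $n$ because $\nu$ is logarithmic in $n$
    while $k^{1-2\ee}$ grows as a positive power of $n$.  This is (d), and
    Theorem~\ref{thm:COMP} is proved.

\section{A Short Proof of Theorem~\ref{thm:DD}}           \label{sec:DD}

    Following \cite{WGG24}, we end Phase I early and finish with the DD
    rule.  The analysis has the usual two steps \cite{ABJ14, JAS19}: few
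    healthy persons survive, and they rarely hide an infected one.  As in
    \cite{TTS22}, we treat one independent batch at a time.  Symmetry
    among the infected will spare us any concentration bound on the
    number of positive tests.

\subsection{Phase I: stop early}

    Keep only the batches and rounds $\ell = \kappa + 1, \dotsc, \nu -
    \kappa$; this range is nonempty for large $n$ since $\theta < 1/2$.
    The suspects are now the persons whose labels begin with an entry of
    the final list.  They include all infected persons and number at most
    $2^\kappa k/\ee \leq 2k^2/\ee$.  If the decoder gives up, it answers
    ``no one.''  Lemma~\ref{lem:cap} applies unchanged.

\subsection{Phase II: accuse the lone survivors}

    The $\kappa$ batches and the definition of survivors are as before.
    Declare a survivor infected if one of its Phase II tests contains no
    other survivor.  That test is positive and all infected persons
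    survive, so the declaration is correct.

\subsection{WA analysis: is an infected person always masked?}

    Condition throughout on a Phase I in which the decoder does not give
    up.  Call an infected person \emph{masked} in a batch of Phase II if
    its test contains another survivor.  A false negative is an infected
    person who is masked in all $\kappa$ batches.  We may assume that
    exactly $k$ persons are infected, as adding imaginary infected
    suspects to Phase II can only create more survivors and more masking.

    Let $Z$ be the number of healthy survivors.  By \eqref{for:survive},
    $\EE Z \leq 2k^{1-2\ee}/\ee$, so Markov's inequality gives
    \begin{equation}
        \Prob\{Z > \ee k/2\} \leq 4/(\ee^2 k^{2\ee}).  \label{for:markov}
    \end{equation}

    Fix an infected person $S$.  Let $Y_i$ be the set of positive tests in
    the $i$th batch of Phase II.  Let $p_i$ be the probability, given
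    $Y_i$, that $S$ shares a test with another infected person in that
    batch.  The random variables $p_1, \dotsc, p_\kappa$ are independent,
    and by \eqref{for:clear},
    \[ \EE p_i = 1 - (1 - 1/b)^{k-1} \leq 1/2 - \ee. \]

    Now reveal all the $Y_i$ and all picks of the healthy persons.  This
    determines the survivors.  The picks of the infected persons are still
    independent across batches, and in batch $i$ they form a uniformly
    random surjection onto $Y_i$.  Thus, for any fixed test, the $k$
    infected persons are equally likely to be its only infected member.
    These $k$ events are disjoint, so each has probability at most $1/k$.

    If $S$ is masked in batch $i$, then either $S$ shares a test with
    another infected person, or $S$ is the only infected member of one of
    the at most $Z$ tests that hold a healthy survivor.  Given what was
    revealed, this has probability at most $p_i + Z/k$.  Multiplying over
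    the batches and averaging,
    \begin{align*}
        & \Prob\{S \text{ is masked in all batches, and }
            Z \leq \ee k/2\} \\
        & \qquad \leq \EE \prod_{i=1}^\kappa
            \Bigl( p_i + \frac\ee2 \Bigr)
        \leq \Bigl( \frac12 - \frac\ee2 \Bigr)^\kappa
        \leq k^{-1-\ee}.
    \end{align*}
    The last step is \eqref{for:survive} with $\ee/2$ in place of $\ee$.

\subsection{Section wrap up}

    There are $\nu - \kappa \leq \log_2(2n/k) \leq c \ln(2n/k)$ batches of
    at most $ck$ tests each, which gives (a).  Phase I costs $O(\nu
    k/\ee)$ operations.  Finding the survivors and counting them in each
    test costs $O(\kappa k^2/\ee)$, which gives (b).  We have seen (c).
    Finally, Lemma~\ref{lem:cap}, inequality \eqref{for:markov}, and a
    union bound over $S$ show that a false negative has probability at
    most
    \[
        \frac{5\nu}{\ee^2 k} + \frac{4}{\ee^2 k^{2\ee}} + k^{-\ee}
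        \leq 2k^{-\ee}
    \]
    for large $n$.  This is (d), and Theorem~\ref{thm:DD} is proved.

\begin{thebibliography}{9}

\bibitem{AJS19}
M.~Aldridge, O.~Johnson, and J.~Scarlett, ``Group testing: An information
theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15,
no.~3--4, pp. 196--392, 2019.

\bibitem{ABJ14}
M.~Aldridge, L.~Baldassini, and O.~Johnson, ``Group testing algorithms:
Bounds and simulations,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6,
pp. 3671--3687, 2014.

\bibitem{JAS19}
O.~Johnson, M.~Aldridge, and J.~Scarlett, ``Performance of group testing
algorithms with near-constant tests per item,'' \emph{IEEE Trans. Inf.
Theory}, vol.~65, no.~2, pp. 707--723, 2019.

\bibitem{CGH21}
A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, and P.~Loick, ``Optimal
group testing,'' \emph{Combin. Probab. Comput.}, vol.~30, no.~6, pp.
811--848, 2021.

\bibitem{PrS20}
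E.~Price and J.~Scarlett, ``A fast binary splitting approach to
non-adaptive group testing,'' in \emph{APPROX/RANDOM}, LIPIcs vol.~176,
2020, pp. 13:1--13:20; arXiv:2006.10268.

\bibitem{ChN20}
M.~Cheraghchi and V.~Nakos, ``Combinatorial group testing and sparse
recovery schemes with near-optimal decoding time,'' in \emph{FOCS}, 2020,
pp. 1203--1213; arXiv:2006.08420.

\bibitem{WGG24}
H.-P. Wang, R.~Gabrys, and V.~Guruswami, ``Quickly-decodable group testing
with fewer tests: Price--Scarlett and Cheraghchi--Nakos's nonadaptive
splitting with explicit scalars,'' arXiv:2405.16370, 2024.

\bibitem{TaS25}
H.~Ta and J.~Scarlett, ``A fast binary splitting approach for non-adaptive
learning of Erd\H{o}s--R\'enyi graphs,'' arXiv:2511.17240, 2025.

\bibitem{TTS22}
N.~Tan, W.~Tan, and J.~Scarlett, ``Performance bounds for group testing
with doubly-regular designs,'' arXiv:2201.03745, 2022.

\end{thebibliography}

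\end{document}
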